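\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\RH}{\textit{RHonest}}
\newcommand{\IN}{\textit{Insightful}}
\newcommand{\eps}{\varepsilon}

\title{Insightful Mining Equilibria with General Leader Policies:\\ At Most Three Pools Withhold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mining pools that spy on one another can see who is hiding blocks. Zhang, Li, Li, Kong and Deng studied the resulting game when each pool has two strategies, and found a pure Nash equilibrium in which at most two pools withhold blocks. Their theorem does not exclude other equilibria, and it does not cover the stronger attacks known for a single pool.

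We let the pool that finds the first block of a round follow any policy of finite expected duration that is based on the branch lengths seen in that round. As in the original game, the other pools mine honestly against it until the round ends, and every pool has less than half of the mining power. We prove that (a) a Nash equilibrium always exists, but may have to be randomized; (b) honest mining is strictly dominant for every pool outside the three largest and for every pool of power at most $(3-\sqrt3)/6$, and both bounds are tight; (c) apart from boundary cases, two thresholds decide whether no pool, one pool, or at least two pools withhold in every equilibrium. For the two-strategy game we show that, apart from boundary cases, the known equilibrium is the only one, even among correlated equilibria.
\end{abstract}

\section{Introduction}

In Bitcoin~\cite{nakamoto}, miners compete to extend a chain of blocks by solving Proof-of-Work puzzles, and most of them work in pools. If every pool publishes its blocks at once, rewards are proportional to mining power. Eyal and Sirer~\cite{eyal} showed that a large pool can earn more by \emph{selfish mining}, that is, by hiding blocks and releasing them so as to invalidate the work of others. Stronger attacks followed~\cite{sapirshtein,nayak}, in which the attacker may keep mining on a branch that has fallen behind.

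Much less is known when several pools are strategic. Zhang, Li, Li, Kong and Deng~\cite{zhang} observed that a pool can count a rival's hidden blocks by joining it as a spy. They defined a game in which all pools spy on each other and each chooses between honest mining and one attack, \emph{insightful mining}. Their main theorem determines when each of three profiles is a Nash equilibrium. It follows that there is always a pure equilibrium with at most two attackers.

That attack is in general not optimal even against honest opponents, so a rational pool would look beyond the two strategies. Moreover, the existence of one equilibrium with few attackers does not rule out another with many. This leads to two questions.

\begin{center}
\textit{How many pools withhold blocks when each designs its own withholding policy?\\ And what holds in every equilibrium?}
\end{center}

\subsection{Our Contributions}

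Mining proceeds in rounds, and we call the pool that finds the first block of a round its \emph{leader}. We allow the leader any policy of finite expected duration that is based on the branch lengths seen during the round. The policy may be randomized, and there is no bound on the length of a hidden branch or on how far behind the leader may fall. We keep three features of the game in~\cite{zhang}: every pool has power below $1/2$, the other pools mine honestly against the leader during its round, and play does not depend on earlier rounds. We call this the \emph{general game}.

Our main result (Theorem~\ref{thm:main}) describes the withholding pools in its equilibria. Honest mining is \emph{strictly dominant} for all pools but the three largest, and for every pool of power at most
\[
p_0:=\frac{3-\sqrt3}{6}\approx0.2113 .
\]
Away from two boundaries, the two largest powers $m_1,m_2$ decide whether the number of withholding pools is zero, one, or at least two. The boundaries are $m_1=\alpha^*$ and $m_2=g^*(m_1)$. They are defined by single-pool optimization problems, and we have no closed form for them.

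We then show that the result is tight. The number three cannot be lowered (Corollary~\ref{cor:three}), the constant $p_0$ cannot be raised (Theorem~\ref{thm:sharp}), and although an equilibrium always exists, a pure one may not (Theorem~\ref{thm:nopure}). Thus both the bound of two attackers and the existence of pure equilibria in~\cite{zhang} depend on having only two strategies. For that two-strategy game we strengthen existence to uniqueness (Theorem~\ref{thm:binary}). Table~\ref{tab:summary} gives a summary.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.3cm}|p{3.7cm}|p{4.1cm}|p{4.1cm}}
\hline\hline
 & Two strategies~\cite{zhang} & Two strategies (here) & General game (here)\\ \hline
Equilibrium & a pure one exists & unique, except on the boundaries & exists, but a pure one may not\\ \hline
Withholding pools & at most two in some equilibrium & at most two in every equilibrium, except at $(\frac13,\frac13,\frac13)$ & at most three in every equilibrium, and this is tight\\ \hline
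Honest mining by all & an equilibrium iff $m_1\le1/3$ & strictly dominant if $m_1<1/3$ & strictly dominant if $m_1<\alpha^*$\\
\hline\hline
\end{tabular}
\caption{Comparison of results, for $m_1<1/2$.}\label{tab:summary}
\end{table}

\subsection{Related Work}

For one attacker facing honest miners, Sapirshtein, Sompolinsky and Zohar~\cite{sapirshtein} computed near-optimal policies. Our leader's actions are adapted from theirs, and we use their method of turning a ratio objective into a linear one. Kiayias et al.~\cite{kiayias} bounded the profitability threshold with potential functions, and Sakurai, Nakai and Shudo~\cite{sakurai} made such bounds nearly tight. Lee~\cite{lee} corrected the upper bounds of~\cite{sapirshtein} and proved that an optimal policy exists and trails by at most a logarithmic amount. Our Lemma~\ref{lem:regular} is a version of such facts for one round, and its proof uses the same last-passage time as~\cite{lee}. The potential in Theorem~\ref{thm:bound} is a relative of those in~\cite{kiayias,lee}, tuned to be exact at $p_0$. When the attacker loses all ties, the single-attacker threshold is about $0.3294$~\cite{lee}. Our $\alpha^*$ is its counterpart for our class of policies, and we use only the bounds $1/4<\alpha^*<1/3$ proved below.

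Several attackers without spies have been studied through Markov models and simulation~\cite{bai,leelavimolsilp,peresini}. Marmolejo-Coss\'io et al.~\cite{marmolejo} analyzed games between honest mining and a truncated form of selfish mining. They found that one attacker can lower the threshold at which another attacks. Our constant $p_0$ is the exact limit of this effect in the general game. The closest work is~\cite{zhang}, from which we take the spies, the rounds and the two-strategy game.

Games in which miners may also change their response to forks behave differently. They can have many equilibria~\cite{biais}, and a suitable response can sustain the honest outcome whenever all miners are below one half~\cite{mueller}. Our results do not concern those games.

\section{Preliminaries}

\subsection{Proof of Work and Mining Pools}

There are $n$ pools with mining powers $m_1,\dots,m_n$. Throughout the paper,
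\[
\tfrac12>m_1\ge\dots\ge m_n>0,\qquad \textstyle\sum_i m_i=1,
\]
so $n\ge3$. In each time slot one block is found, by pool $i$ with probability $m_i$, independently of the past. There are no network delays or fees. The utility of pool $i$ is its \emph{relative revenue} $u_i$, the long-run fraction of the main chain that it has mined. We call $u_i/m_i$ its \emph{unit revenue}.

\subsection{Insightful Mining}

In the \emph{two-strategy game} of~\cite{zhang}, every pool knows who is hiding blocks. A round begins when all pools agree on the chain and nothing is hidden. The pools other than the leader are \emph{followers}. Under both strategies, a follower mines on the public branch, publishes at once, and sides against the leader in a tie. A leader playing \RH{} publishes its block, while a leader playing \IN{} mines selfishly until the round ends.

\begin{theorem}[{\cite[Theorem 4.2]{zhang}}]\label{thm:zhang}
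Let $g(y):=\frac{-y^3+2y^2+y-1}{2y^2+4y-3}$. In the two-strategy game, consider the profile in which exactly the pools in $Q$ play \IN. For $Q=\emptyset$ it is a Nash equilibrium iff $m_1\le1/3$. For $Q=\{1\}$ it is one iff $m_1\ge1/3$ and $m_2\le g(m_1)$. For $Q=\{1,2\}$ it is one iff $m_1\ge1/3$ and $m_2\ge g(m_1)$.
\end{theorem}

\section{General Withholding Policies}

\subsection{Model and Strategy}\label{sec:model}

Followers behave as above. Let the leader have power $p\in(0,1/2)$, and put $q:=1-p$ and $r:=p/q$. The state of a round is $(a,h)$, the lengths of the leader's branch and of the public branch after their last common block. The round starts at $(1,0)$, and the leader has the following actions.

\begin{itemize}
\item \emph{Wait.} The state becomes $(a+1,h)$ with probability $p$ and $(a,h+1)$ with probability $q$.
\item \emph{Publish $k$ blocks}, where $h<k\le a$. These blocks are settled on the main chain. The round ends if $k=a$, and otherwise continues from $(a-k,0)$.
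\item \emph{Concede}, if $h\ge1$. The $h$ public blocks are settled and the round ends.
\end{itemize}
Publishing at most $h$ blocks has no effect, because followers side against the leader in ties.

A \emph{policy} assigns a distribution over the available actions to each finite history of states and actions in the round, in such a way that the expected number of waits is finite. In particular, it does not use which follower found a block. It is \emph{pure} if it is deterministic. A rule that uses private coins is equivalent to a policy, by conditioning on the history. Hence a finite mixture of policies is a policy.

Let $\sA$ and $\sB$ be the numbers of leader's and followers' blocks settled in the round. Always $\sA+\sB\ge1$. We describe a policy by
\[
A:=\E[\sA],\qquad b:=r\,\E[\sB],\qquad G:=A-b,
\]
and call $G$ its \emph{gain}. The policy \RH{} publishes at once and has $(A,b)=(1,0)$. The policy \IN{} waits at $(1,0)$, at $(1,1)$ and whenever $a-h\ge2$. It publishes everything when $a=h+1\ge2$, and concedes at $(1,2)$.

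We use two standard facts about the lead $a-h$ of a leader who keeps waiting. Until the lead first drops by one, the leader finds $p/(q-p)$ blocks on average. The lead ever rises by one with probability $r$, and conditioned on this the leader finds $q/(q-p)$ blocks on average until it does. Thus \IN{} has
\begin{equation}\label{eq:ins}
b=2pq,\qquad G=p\Big(2+\frac{p}{q-p}\Big),\qquad A=G+b=1+\frac{q^2(4p-1)}{q-p}.
\end{equation}

A policy \emph{withholds} if its first action is to wait with positive probability, and it is \emph{committed} if this probability is one. Every policy is a mixture of \RH{} and a committed policy. A committed leader is never ahead again with probability $q(1-r)=q-p$, and must then concede. So every committed policy has
\begin{equation}\label{eq:bmin}
b\ge r(q-p)>0 .
\end{equation}

\subsection{The Value of a Round}

For a \emph{price} $c\ge0$, define
\[
W_p(c):=\sup_{\text{committed policies}}(A-cb),\qquad F_p(c):=\sup_{\text{all policies}}(A-cb)=\max\{1,W_p(c)\}.
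\]
A policy attaining $F_p(c)$ is \emph{$c$-optimal}. The next lemma is proved in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item $A$ is bounded over all policies and all $p$ in a compact subset of $(0,1/2)$. The function $W_p(c)$ is continuous in $(p,c)$ and strictly decreasing in $c$.
\item Fix $p$. If the pairs $(A,b)$ of a sequence of policies converge to $(A_\infty,b_\infty)\in\mathbb R^2$, then some policy has $A=A_\infty$ and $b\le b_\infty$. For $c>0$, both suprema above are attained.
\item Fix $p$. For $c>0$, every $c$-optimal policy has $b=O(\log(2+1/c))$.
\end{enumerate}
\end{lemma}

The factor $r$ in the definition of $b$ lets a larger pool imitate a smaller one.

\begin{lemma}\label{lem:mono}
Let $p<p'<1/2$. For each policy at power $p$ there is a policy at power $p'$ with the same $b$ and at least the same $A$, and with larger $A$ if the given policy withholds. Hence $F_p\le F_{p'}$. Moreover, if $0<c'\le c$ and $W_p(c)\ge1$, then $W_{p'}(c')>1$.
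\end{lemma}

\begin{proof}
Let $r':=p'/(1-p')$ and $s:=r/r'<1$. The larger pool simulates the given policy. Whenever that policy waits, the pool feeds it a fictitious follower block with probability $q(1-s)$. Otherwise the pool really waits and feeds it the real block. The simulation sees a leader block with probability $(p+qs)p'=p$, as it should. Given the simulated history, each follower block is real independently with probability $s$.

The real public branch is never longer than the simulated one, so every publication can be copied. When the simulation concedes, the pool concedes if the real public branch is nonempty, and otherwise publishes everything. This multiplies $\E[\sB]$ by $s$, so $b$ is unchanged, and it does not decrease $\sA$. If the given policy withholds, then with positive probability it concedes only fictitious blocks, so $A$ increases. For the last assertion, apply this to a committed policy attaining $W_p(c)$. We get $F_{p'}(c')>1$, and hence $W_{p'}(c')>1$.
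\end{proof}

\subsection{The Bounding Theorem}

Let $\omega(p):=2pq/(q-p)^2$. Since $\omega(p)-1=(6pq-1)/(q-p)^2$, we have $\omega(p)\le1$ exactly when $p\le p_0$.

\begin{theorem}\label{thm:bound}
\begin{enumerate}
\item $F_p(c)\le\max\{1,\ \omega(p)-2cr\}$ for $0\le c\le1$.
\item If $p\le1/3$, then every policy has $A\le3$.
\item $W_p(0)>1$ if and only if $p>p_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\lambda:=cr\le r$ and $\omega:=\omega(p)$. Suppose that $K_1\ge K_2\ge\dots\ge0$ satisfy, for all $a\ge1$,
\begin{equation}\label{eq:K}
K_1-K_a\le\frac{p}{q-p},\qquad K_a\ge(q-p)(\omega-2\lambda-a)+2pK_{a+1}.
\end{equation}
We first show that $F_p(c)\le1+K_1$. With $d:=h+1-a$, define
\[
\Psi(a,h):=\begin{cases}
a+K_a-\dfrac{dp}{q-p}, & d\le0,\\[2mm]
r^d\Big(a+K_{h+1}+2\lambda+\dfrac{dq}{q-p}\Big)-2\lambda, & d\ge0 .
\end{cases}
\]
The two formulas agree at $d=0$, and $\Psi\ge-2\lambda$. Set $\Psi=0$ once the round has ended. Give reward $k$ for publishing $k$ blocks and reward $-\lambda\min\{h,2\}\ge-\lambda h$ for conceding. We check that for each action, the reward plus the expected next value of $\Psi$ is at most $\Psi(a,h)$.

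\emph{Waiting with $d\ne0$.} On average $a$ grows by $p$ and $d$ by $q-p$, so $a-dp/(q-p)$ is preserved in expectation. Since $pr^{d-1}=qr^d$ and $qr^{d+1}=pr^d$, so is $r^d(a+C+dq/(q-p))$ for each constant $C$. The terms $K_a$ and $K_{h+1}$ cannot increase.

\emph{Waiting with $d=0$.} The expected next value is
\begin{align*}
&p\Big(a+1+K_{a+1}+\frac p{q-p}\Big)+p\Big(a+K_{a+1}+2\lambda+\frac q{q-p}\Big)-2\lambda q\\
&\qquad=a+(q-p)(\omega-2\lambda-a)+2pK_{a+1}\le a+K_a .
\end{align*}

\emph{Publishing.} For $k=a$ we have $a\le\Psi(a,h)$. For $h<k<a$,
\[
k+\Psi(a-k,0)-\Psi(a,h)=K_{a-k}-K_a-(k-h)\frac p{q-p}\le0 .
\]

\emph{Conceding.} For $h\ge2$ use $\Psi\ge-2\lambda$. For $h=1$ we have $\Psi(a,1)>0$ if $a\ge2$, and $\Psi(1,1)\ge2r-2\lambda\ge0$.

So the accumulated reward plus $\Psi$ is a supermartingale bounded below by $-2\lambda$. The round ends almost surely, and Fatou's lemma gives $\E[\sA-\lambda\sB]\le\Psi(1,0)=1+K_1$.

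For (1), take the constant sequence $K_a=\max\{0,\omega-2\lambda-1\}$. For (2), let $p=1/3$ and $c=0$, so that $\omega=4$ and $p/(q-p)=1$. The sequence $2,\frac43,1,1,\dots$ satisfies~\eqref{eq:K}. Lemma~\ref{lem:mono} extends the bound to smaller $p$.

For (3), the ``only if'' direction follows from (1). Conversely, consider the rule that waits at the start and publishes everything when the lead first returns to one. The expected number of blocks it publishes is
\[
p\Big(2+\frac p{q-p}\Big)+qr\Big(1+\frac q{q-p}\Big)=1+(q-p)(\omega-1),
\]
which exceeds $1$ for $p>p_0$. Ending the round after at most $N$ waits turns this rule into a committed policy, and for large $N$ that policy has $A>1$ by monotone convergence.
\end{proof}

\begin{corollary}\label{cor:alpha}
There is a constant $\alpha^*\in(1/4,1/3)$ such that $W_p(1)-1$ has the sign of $p-\alpha^*$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:bound}(1), $W_{1/4}(1)<W_{1/4}(3/4)\le1$. At $p=1/3$, \IN{} has gain $1$. Modify it to wait also at $(3,3)$, $(2,3)$, $(2,2)$ and $(1,2)$, and to concede at $(1,3)$, $(2,4)$ and $(3,4)$. The expected values of $\sA-\sB/2$ from the four waiting states are $0$, $-\frac43$, $\frac19$ and $-\frac{26}{27}$, in that order. Conceding at $(1,2)$ gives $-1$, so the gain has increased and $W_{1/3}(1)>1$. By continuity, $W_{\alpha^*}(1)=1$ for some $\alpha^*\in(1/4,1/3)$. Lemma~\ref{lem:mono} gives the sign on both sides.
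\end{proof}

\section{The Mining Game and Equilibria}

\subsection{Strategy Space}

In the general game, each pool $i$ chooses a policy $x_i$ and runs it, with fresh randomness, in every round that it leads. A \emph{Nash equilibrium} is a profile of policies in which no pool can raise its relative revenue by choosing another policy. It is \emph{pure} if all its policies are pure. We call \RH{} \emph{strictly dominant} for a pool if it earns strictly more than every withholding policy, against all policies of the other pools.

\subsection{Expected Reward Functions}

Let $A_i,b_i,G_i$ be the quantities of $x_i$ at power $m_i$, and write
\[
S:=\sum_jb_j,\qquad \bar G:=\sum_jm_jG_j,\qquad S_{-i}:=S-b_i,\qquad \bar G_{-i}:=\frac{\sum_{j\ne i}m_jG_j}{1-m_i}.
\]
The following extends~\cite[Proposition 4.1]{zhang} to all policies.

\begin{proposition}\label{prop:ER}
The expected reward of pool $i$ in a round is $ER_i=m_i(G_i+S)$, and
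\begin{equation}\label{eq:u}
\frac{u_i}{m_i}=\frac{G_i+S}{\bar G+S}.
\end{equation}
\end{proposition}

\begin{proof}
Pool $j$ leads with probability $m_j$. Its policy does not see who found the followers' blocks, so in expectation pool $i\ne j$ owns a fraction $m_i/(1-m_j)$ of the settled ones. Hence $ER_i=m_iA_i+m_i\sum_{j\ne i}b_j$. Rounds are independent and identically distributed with finite mean length, so $u_i=ER_i/\sum_jER_j$ by the strong law of large numbers.
\end{proof}

Define the \emph{price} of pool $i$ as its unit revenue divided by that of all other pools together:
\begin{equation}\label{eq:price}
c_i:=\frac{u_i/m_i}{(1-u_i)/(1-m_i)}=\frac{A_i+S_{-i}}{b_i+S_{-i}+\bar G_{-i}} .
\end{equation}
The last denominator equals $\sum_{j\neq i}ER_j/(1-m_i)$. It is at least $m_n^2$, because $ER_j+ER_k\ge m_jA_j+m_kb_j\ge m_jm_k$ for distinct $j,k\ne i$. If pool $i$ switched to \RH, its price would be
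\begin{equation}\label{eq:hat}
\hat c_i:=\frac{1+S_{-i}}{S_{-i}+\bar G_{-i}}\ \ge\ \frac1{\max\{1,\max_{j\ne i}G_j\}} .
\end{equation}

\begin{lemma}\label{lem:br}
The policy $x_i$ is a best response if and only if it is $c_i$-optimal, and in that case $c_i\ge\hat c_i$. In particular, \RH{} is a best response if and only if $W_{m_i}(\hat c_i)\le1$. It is the only best response if $W_{m_i}(\hat c_i)<1$.
\end{lemma}

\begin{proof}
The price $c_i$ is a strictly increasing function of $u_i$. By cross-multiplying in~\eqref{eq:price}, a switch to a policy with pair $(A,b)$ changes $c_i$ by an amount with the sign of $(A-c_ib)-(A_i-c_ib_i)$. All assertions follow.
\end{proof}

\subsection{Equilibria Characterization}

We first define the threshold that replaces $g$. Suppose that a pool of power $y>\alpha^*$ uses a policy $x$ and all other pools are honest. By~\eqref{eq:u}, the honest pools have unit revenue
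\begin{equation}\label{eq:rho}
\rho(x):=\Big(1+y\,\frac{G-1}{1+b}\Big)^{-1}.
\end{equation}
Let $\rho^*(y):=\inf_x\rho(x)$. Since $1<F_y(1)<\infty$, we have $0<\rho^*(y)<1$. The pool earns $1-(1-y)\rho(x)$, so its best responses are the policies with $\rho(x)=\rho^*(y)$.

A pool with power $p$ and unit revenue $\rho$ has price $\chi(\rho,p):=\rho(1-p)/(1-\rho p)$. This increases with $\rho$. For $\rho<1$ it is below $1$ and decreases with $p$. Now consider
\begin{equation}\label{eq:gstar}
W_p\big(\chi(\rho^*(y),p)\big)-1
\end{equation}
as a function of $p$. It is negative at $p_0$ by Theorem~\ref{thm:bound}(3), and positive at $\alpha^*$ by Corollary~\ref{cor:alpha}. By continuity and Lemma~\ref{lem:mono}, there is a unique $g^*(y)\in(p_0,\alpha^*)$ such that~\eqref{eq:gstar} has the sign of $p-g^*(y)$ for all $p\in(0,1/2)$.

\begin{theorem}\label{thm:main}
Consider the general game with $1/2>m_1\ge\dots\ge m_n>0$.
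\begin{enumerate}
\item A Nash equilibrium exists.
\item \RH{} is strictly dominant for every pool $i$ with $i\ge4$ or $m_i\le p_0$.
\item Let $Q$ be the set of withholding pools in any Nash equilibrium.
\begin{enumerate}
\item If $m_1<\alpha^*$, then \RH{} is strictly dominant for all pools, and $Q=\emptyset$.
\item If $m_1>\alpha^*$ and $m_2<g^*(m_1)$, then \RH{} is strictly dominant for all pools $i\ge2$, and $Q=\{1\}$.
\item If $m_1>\alpha^*$ and $m_2>g^*(m_1)$, then $Q$ is $\{1,2\}$, $\{1,3\}$ or $\{1,2,3\}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

We record two corollaries before the proof. The first holds because a strictly dominant policy is played with probability one, even when the pools' choices are correlated.

\begin{corollary}
In every Nash or correlated equilibrium of the general game, at most three pools withhold.
\end{corollary}

\begin{corollary}\label{cor:three}
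In the general game with powers $(\frac13,\frac13,\frac13)$, all three pools withhold in every Nash equilibrium.
\end{corollary}

For the second, case (c) applies because $1/3>\alpha^*>g^*(1/3)$, and any of the three pools may be labeled as pool 1.

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
We use the theorem of Debreu, Fan and Glicksberg~\cite[Theorem 1.2]{fudenberg}. It gives an equilibrium when the strategy sets are nonempty compact convex subsets of Euclidean spaces and each payoff is continuous in the profile and quasi-concave in the player's own strategy.

Let $M\ge1$ bound $A$ for all policies of all pools. Let $\mathcal C_i$ be the closure of the set of pairs $(A,b)$ of pool $i$'s policies with $b\le M^2$. It is compact and convex, and contains $(1,0)$. Give pool $i$ the strategy set $\mathcal C_i$, with the last expression in~\eqref{eq:price} as payoff. The denominator is at least $m_n^2$, so the payoff is continuous. As a ratio of affine functions of $(A_i,b_i)$, it is quasi-concave. Take an equilibrium of this auxiliary game.

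By~\eqref{eq:hat}, $c_i\ge1/M$. As in Lemma~\ref{lem:br}, the pair $(A_i,b_i)$ maximizes $A-c_ib$ over $\mathcal C_i$, and the maximum is at least $1$. A policy with $b>M^2$ has $A-c_ib<0$. Therefore $A_i-c_ib_i=F_{m_i}(c_i)$. By Lemma~\ref{lem:regular}(2), some policy has $A=A_i$ and $b\le b_i$, and the definition of $F$ forces $b=b_i$. These policies form a Nash equilibrium by Lemma~\ref{lem:br}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
Let $z:=m_i$ and fix any policies for the other pools. We must show that $W_z(\hat c_i)<1$. If $z\le p_0$, then $W_z(\hat c_i)<W_z(0)\le1$, since $\hat c_i>0$.

Now let $i\ge4$ and $z>p_0$. Then $z\le1/4$, and every pool has power at most $y:=1-3z$. The idea is that a large fourth pool leaves too little power for any pool to push its price down far. Put $t:=1-2y=6z-1\in(1/4,1/2]$. Since $y/(1-y)\ge1/3$, Lemma~\ref{lem:mono} and Theorem~\ref{thm:bound}(1) bound every gain by
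\[
F_y(1)\le\max\Big\{1,\ \frac{1-t^2}{2t^2}-\frac23\Big\}=\max\Big\{1,\ \frac{3-7t^2}{6t^2}\Big\}=:\Gamma .
\]
So $\hat c_i\ge1/\Gamma$ by~\eqref{eq:hat}. Next let
\[
c:=\frac{\omega(z)-1}{2z/(1-z)}=\frac{1-z}{2z(1-2z)^2}\,\big(6z(1-z)-1\big)>0 .
\]
The last fraction is at most $6$, because
\[
12z(1-2z)^2-(1-z)=(4z-1)(12z^2-9z+1)
\]
and both factors are nonpositive on $[1/5,1/4]$. Hence $c\le36z(1-z)-6=4t-1-t^2\le3/4$. Theorem~\ref{thm:bound}(1) now gives $W_z(c)\le1$.

It remains to show that $c\,\Gamma<1$, for then $\hat c_i>c$ and $W_z(\hat c_i)<1$. This is clear if $\Gamma=1$. Otherwise, bound the two positive concave factors below by their tangents at $1/3$ and $3/7$:
\[
(4t-1-t^2)(3-7t^2)\le\frac{30t-8}{9}\cdot\frac{30-42t}{7}=6t^2-\frac2{21}\big(273t^2-206t+40\big)<6t^2 .
\]
The last step holds because $206^2=42436<43680=4\cdot273\cdot40$.
\end{proof}

For part (3) we must exclude that pools 2 and 3 withhold while pool 1 stays honest.

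\begin{claim}\label{claim:first}
If $m_1>\alpha^*$, then pool 1 withholds in every Nash equilibrium.
\end{claim}

\begin{proof}
Suppose that pool 1 is honest. Then $W_{m_1}(c_1)\le1<W_{m_1}(1)$, so $c_1>1$. Hence $u_1>m_1$, which means $\bar G<1$. By part (2), all pools except 2 and 3 have gain $1$. Write $\{2,3\}=\{j,k\}$ with $G_k\le G_j$. Then $G_k<\bar G$, so $u_k<m_k$.

By~\eqref{eq:u}, a pool with the largest gain has unit revenue at least $1$. If $G_j\le1$, pool $k$ could achieve this with \RH. If $G_j>1$ and $m_k\ge m_j$, it could achieve this by imitating pool $j$ (Lemma~\ref{lem:mono}). Therefore $G_j>1$ and $m_k<m_j$, so $j=2$ and $k=3$.

Put $\delta:=1-G_3>0$ and $\eta:=\bar G_{-3}-1>0$. From $\bar G=1-m_3\delta+(1-m_3)\eta<1$ and $m_3\le1/3$ we get $2\eta<\delta$. The inequality $c_3\ge\hat c_3$ reads
\[
\frac{A_3+b_2}{A_3+b_2+\delta+\eta}\ge\frac{1+b_2}{1+b_2+\eta},
\qquad\text{that is,}\qquad \delta(1+b_2)\le\eta(A_3-1).
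\]
But $A_3\le3$ by Theorem~\ref{thm:bound}(2), so $\delta\le2\eta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (3)]
(a) By Corollary~\ref{cor:alpha}, all gains are at most $1$. So $\hat c_i\ge1$ in every profile, and $W_{m_i}(\hat c_i)\le W_{m_i}(1)<1$.

(b) Every pool $j\ge2$ has $m_j<\alpha^*$, and hence $G_j\le1$. Let pool $i\ge2$ be honest, with unit revenue $\rho$, and let the other policies be arbitrary. By~\eqref{eq:u},
\[
\frac1\rho=1+\frac{\bar G-1}{1+S}\le1+m_1\frac{\max\{0,G_1-1\}}{1+b_1}\le\frac1{\rho^*(m_1)} .
\]
So $\hat c_i\ge\chi(\rho^*(m_1),m_i)$, and $W_{m_i}(\hat c_i)<1$ because $m_i<g^*(m_1)$. Pool 1 withholds by Claim~\ref{claim:first}.

(c) By part (2) and Claim~\ref{claim:first}, $1\in Q\subseteq\{1,2,3\}$. If $Q=\{1\}$, then pool 1 plays a best response to honest opponents, so pool 2 has unit revenue $\rho^*(m_1)$. Since $m_2>g^*(m_1)$, \RH{} is not a best response for pool 2. Hence $Q\ne\{1\}$.
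\end{proof}

\subsection{Uniqueness in the Two-Strategy Game}

The same formulas show that the equilibrium of Theorem~\ref{thm:zhang} is almost always the only one.

\begin{theorem}\label{thm:binary}
Consider the two-strategy game with $m_1<1/2$. At powers $(\frac13,\frac13,\frac13)$, all eight profiles are equilibria. At all other powers, \RH{} is strictly dominant for every pool $i\ge3$. If $m_1\ne1/3$ and $m_2\ne g(m_1)$, then iterated elimination of strictly dominated strategies leaves one profile, which is therefore the unique Nash equilibrium and the unique correlated equilibrium.
\end{theorem}

\begin{proof}
At power $1/3$ both strategies have gain $1$, so the first assertion follows from~\eqref{eq:u}.

In general, let pool $i$ be honest with unit revenue $\rho$, and let $Q$ be the set of pools playing \IN. By~\eqref{eq:ins} and the proof of Lemma~\ref{lem:br}, the effect on pool $i$ of switching to \IN{} has the sign of $\frac{4m_i-1}{2-4m_i}-\frac{u_i}{1-u_i}$. This is the sign of $4m_i-1-u_i$, and so of $(4-\rho)-1/m_i$. By~\eqref{eq:ins} and~\eqref{eq:u},
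\[
\rho=\frac{1+\sum_{j\in Q}b_j}{1+\sum_{j\in Q}w_j},\qquad\text{where}\quad w_j:=\frac{m_j(1-m_j)^2}{1-2m_j}\quad\text{and}\quad \frac{b_j}{w_j}=4-\frac2{1-m_j}.
\]
Thus $4-\rho$ is an average, with positive weights, of the number $3$ and the numbers $2/(1-m_j)$ for $j\in Q$.

For $i\ge3$ and $j\ne i$ we have $2m_i+m_j\le1$, so $1/m_i\ge2/(1-m_j)$. Also $1/m_i>3$ unless the powers are $(\frac13,\frac13,\frac13)$. This proves the second assertion.

Pools 1 and 2 remain. For $Q=\{j\}$, substitution gives $4-\rho=1/g(m_j)$. So the threshold for playing \IN{} is $1/3$ against an honest rival and $g(m_j)$ against an insightful one. By the averaging property, $g(y)$ lies between $1/3$ and $(1-y)/2$, strictly if $y\ne1/3$.

\emph{Case 1: $m_1<1/3$.} Both pools are below both thresholds, so \RH{} is strictly dominant for both.

\emph{Case 2: $m_1>1/3$ and $m_2<g(m_1)$.} As $g(m_1)<1/3$, pool 2 strictly prefers \RH{} whatever pool 1 does. Pool 1 then strictly prefers \IN.

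\emph{Case 3: $m_1>1/3$ and $m_2>g(m_1)$.} Here $m_2>(1-m_1)/2$, so $(1-m_2)/2<(1+m_1)/4<m_1$. Hence $g(m_2)<m_1$, and pool 1 strictly prefers \IN{} whatever pool 2 does. Pool 2 then strictly prefers \IN.
\end{proof}

\section{Tightness}

We return to the general game.

\subsection{The Smallest Withholding Pool}

A pool of any power slightly above $p_0$ can be driven to withhold.

\begin{theorem}\label{thm:sharp}
Fix $m_2\ge m_3>p_0$ with $m_2+m_3\le1/2$. Let $m_1=1/2-\eps$, and divide the remaining power among smaller pools. If $\eps>0$ is small enough, then pools 1, 2 and 3 withhold in every Nash equilibrium.
\end{theorem}

\begin{proof}
All estimates below are uniform over equilibria as $\eps\to0$. Pools $i\ge4$ are honest. By Theorem~\ref{thm:bound}(1), every gain is $O(\eps^{-2})$, so $c_2,c_3=\Omega(\eps^2)$ by~\eqref{eq:hat}. Lemma~\ref{lem:regular} gives $A_2,A_3=O(1)$ and $b_2,b_3=O(\log(1/\eps))$.

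Pool 1 could play \IN, which has $A\ge m_1^2/(2\eps)$ and $b\le1/2$. By~\eqref{eq:price}, its equilibrium price is therefore $\Omega\big(1/(\eps\log(1/\eps))\big)$. So $u_1\to1$, and hence $c_2,c_3\to0$. By Theorem~\ref{thm:bound}(3) and continuity, $W_{m_i}(c_i)>1$ for $i=2,3$ once $\eps$ is small, so both pools withhold. Pool 1 withholds by Claim~\ref{claim:first}.
\end{proof}

\subsection{Games without Pure Equilibria}

Just above its threshold, pool 2 lowers the revenue of pool 1 by withholding. Pool 1 then changes its policy, and this removes pool 2's reason to withhold. The next lemma, proved in Appendix~\ref{app:rigid}, shows that pool 1 really must change its policy. Note that $c_ir=u_i/(1-u_i)$ at $p=m_i$, so a policy is $c_i$-optimal exactly when it maximizes $\E[\sA-u_i(\sA+\sB)]$.

\begin{lemma}\label{lem:rigid}
Let $p\le1/3$ and $0<u'<u<4p^2$. No policy with $G>1$ maximizes $\E[\sA-v(\sA+\sB)]$ for both $v=u$ and $v=u'$.
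\end{lemma}

\begin{theorem}\label{thm:nopure}
For every $y\in(\alpha^*,1/3)$ close enough to $\alpha^*$, there is an $\eps>0$ with the following property. If $m_1=y$, $g^*(y)<m_2<g^*(y)+\eps$ and $m_3\le p_0$, then in every Nash equilibrium pool 2 withholds but is not committed. In particular, there is no pure Nash equilibrium.
\end{theorem}

\begin{proof}
Write $\rho^*:=\rho^*(y)$, $z:=g^*(y)$ and $u^*:=1-(1-y)\rho^*$. As $y\downarrow\alpha^*$, we have $1<1/\rho^*\le1+y(F_y(1)-1)\to1$, so $u^*\to\alpha^*$. Since $\alpha^*>1/4$, we may assume that $u^*<4y^2$.

By Theorem~\ref{thm:main}, exactly pools 1 and 2 withhold. If no $\eps$ works, there is a sequence of games with $m_2\downarrow z$, and of equilibria in which pool 2 is committed. The numbers $A_1,A_2$ are bounded, and $c_1,c_2$ are bounded away from zero by~\eqref{eq:hat}. Since $A_i-c_ib_i\ge1$, the numbers $b_1,b_2$ are bounded too. Pass to a subsequence along which both pairs converge. As $\bar G+S\ge1$, the revenues $u_1,u_2$ converge. The honest pools keep a positive share, so the prices $c_1,c_2$ converge as well. From now on these symbols denote the limits.

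We have $A_1-c_1b_1=F_y(c_1)$. By Lemma~\ref{lem:regular}(2), the pair $(A_1,b_1)$ therefore belongs to a $c_1$-optimal policy $x$.

Pool 2 plays a committed best response along the sequence, so $W_z(c_2)\ge1=W_z(\chi(\rho^*,z))$. Hence $u_2/z\le\rho^*$. Pool 2 could also switch to \RH, so $u_2/z\ge\rho(x)\ge\rho^*$. Thus
\[
u_2/z=\rho(x)=\rho^* .
\]
In particular $x$ has gain greater than $1$, and it is a best response to honest opponents, against whom it earns $u^*$.

Finally, $G_2\le W_z(1)<1$ because $z<\alpha^*$. By~\eqref{eq:u}, the honest pools have a larger unit revenue than pool 2, and so $u_1<1-(1-y)\rho^*=u^*$. The policy $x$ now maximizes $\E[\sA-v(\sA+\sB)]$ for both $v=u^*$ and $v=u_1>0$. This contradicts Lemma~\ref{lem:rigid}.
\end{proof}

\begin{corollary}
Each of the three sets in Theorem~\ref{thm:main}(3c) occurs. The set $\{1,3\}$ occurs even with $m_2>m_3$.
\end{corollary}

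\begin{proof}
Theorems~\ref{thm:sharp} and~\ref{thm:nopure} give $\{1,2,3\}$ and $\{1,2\}$. Take an equilibrium as in Theorem~\ref{thm:nopure} in which the second pool has power $z<\alpha^*$. That pool mixes \RH{} with a committed policy, so $W_z(c_2)=1$. Its gain is below $1$, so the unit revenue $\rho$ of the honest pools exceeds its own. Therefore $W_z(\chi(\rho,z))<1$, and by continuity $W_{z'}(\chi(\rho,z'))<1$ for some $z'\in(z,\alpha^*)$.

The honest pools have total power above $1/3$. Regroup them into one pool of power $z'$ and pools of power at most $p_0$. The payoffs of the two withholding pools, as functions of their policies, are unchanged, and every honest pool plays a best response. So we have an equilibrium in which exactly the largest and the third largest pools withhold.
\end{proof}

\section{Discussion}

Giving leaders a free choice of policy raises the number of withholding pools from two to three, and no further. Since the bound comes from strict dominance, a pool outside the three largest needs no forecast of its rivals' policies to know that it should publish at once.

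Several questions remain. In case (c) of Theorem~\ref{thm:main}, we do not determine which of the three sets arise for given powers. Our model also fixes the behavior of followers, as in~\cite{zhang}. It would be interesting to know whether a constant bound survives when followers may hide blocks during another pool's round, or when a leader may target the blocks of a particular follower.

\begin{thebibliography}{99}\small
\bibitem{nakamoto} S.~Nakamoto, ``Bitcoin: A peer-to-peer electronic cash system,'' 2008.
\bibitem{eyal} I.~Eyal and E.~G. Sirer, ``Majority is not enough: Bitcoin mining is vulnerable,'' in \emph{Financial Cryptography and Data Security}, 2014.
\bibitem{sapirshtein} A.~Sapirshtein, Y.~Sompolinsky, and A.~Zohar, ``Optimal selfish mining strategies in Bitcoin,'' in \emph{Financial Cryptography and Data Security}, 2016. arXiv:1507.06183.
\bibitem{nayak} K.~Nayak, S.~Kumar, A.~Miller, and E.~Shi, ``Stubborn mining: Generalizing selfish mining and combining with an eclipse attack,'' in \emph{IEEE EuroS\&P}, 2016.
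\bibitem{zhang} M.~Zhang, Y.~Li, J.~Li, C.~Kong, and X.~Deng, ``Insightful mining equilibria,'' arXiv:2202.08466, 2022.
\bibitem{kiayias} A.~Kiayias, E.~Koutsoupias, M.~Kyropoulou, and Y.~Tselekounis, ``Blockchain mining games,'' in \emph{ACM EC}, 2016. arXiv:1607.02420.
\bibitem{sakurai} A.~Sakurai, T.~Nakai, and K.~Shudo, ``Near-tight theoretical bounds for incentive compatibility in Bitcoin mining,'' arXiv:2607.24415, 2026.
\bibitem{lee} S.~Lee, ``Revisiting optimal selfish mining: Revenue bounds and optimal stationary policies,'' arXiv:2612.24760, 2026.
\bibitem{bai} Q.~Bai, Y.~Xu, N.~Liu, and X.~Wang, ``Blockchain mining with multiple selfish miners,'' arXiv:2112.10454, 2021.
\bibitem{leelavimolsilp} T.~Leelavimolsilp, L.~Tran-Thanh, and S.~Stein, ``On the preliminary investigation of selfish mining strategy with multiple selfish miners,'' arXiv:1802.02218, 2018.
\bibitem{peresini} M.~Pere\v{s}\'ini, T.~Hladk\'y, J.~Kub\'ik, and I.~Homoliak, ``Selfish mining in multi-attacker scenarios: An empirical evaluation of Nakamoto, Fruitchain, and Strongchain,'' arXiv:2601.02984, 2026.
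\bibitem{marmolejo} F.~J. Marmolejo-Coss\'io, E.~Brigham, B.~Sela, and J.~Katz, ``Competing (semi)-selfish miners in Bitcoin,'' arXiv:1906.04502, 2019.
\bibitem{biais} B.~Biais, C.~Bisi\`ere, M.~Bouvard, and C.~Casamatta, ``The blockchain folk theorem,'' \emph{Review of Financial Studies}, vol.~32, no.~5, pp.~1662--1715, 2019.
\bibitem{mueller} M.~Mueller-Frank, M.~Pan, and O.~Tamuz, ``Decentralized equilibrium for Bitcoin mining,'' arXiv:2604.06092, 2026.
\bibitem{fudenberg} D.~Fudenberg and J.~Tirole, \emph{Game Theory}. MIT Press, 1991.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

Generate an infinite sequence of blocks after the opening block. Let $X_t$ and $Y_t$ count the leader's and the followers' blocks among the first $t$, and let $\sigma:=\max\{t\ge0:X_t\ge Y_t\}$. The Chernoff bound gives $\Pr[\sigma\ge N]\le\sum_{t\ge N}(2\sqrt{pq})^t$. Hence
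\[
e_N:=\E\big[(\sigma+1)\mathbf 1\{\sigma\ge N\}\big]
\]
decays exponentially in $N$, uniformly for $p$ in a compact subset of $(0,1/2)$.

Publishing only reduces the lead, so $a-h\le1+X_t-Y_t$ after $t$ waits. Thus no publication is possible after more than $\sigma$ waits. Let $T$ be the total number of waits. If $T>\sigma$, the round ends by conceding at least $Y_T-Y_\sigma\ge T/2-\sigma$ blocks. In all cases,
\begin{equation}\label{eq:tail}
\sA\le\sigma+1,\qquad T\le2\sigma+2\sB .
\end{equation}

Truncate a policy at $N\ge1$ as follows. When it would wait for the $(N+1)$st time, publish everything if $a>h$, and concede otherwise. If $\sigma<N$, this leaves $\sA$ unchanged and does not increase $\sB$. The truncated policy never concedes more than $N$ blocks. So its pair $(A^N,b^N)$ satisfies
\begin{equation}\label{eq:trunc}
A^N\ge A-e_N,\qquad b^N\le\min\{N,\ b+e_N\}.
\end{equation}

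\emph{Part (1).} Boundedness follows from~\eqref{eq:tail}, and strict monotonicity from~\eqref{eq:bmin}. Let $W^N_p(c)$ be the supremum of $A-cb$ over committed policies with at most $N$ waits. These are mixtures of finitely many pure policies, so $W^N$ is a maximum of finitely many continuous functions of $(p,c)$. By~\eqref{eq:trunc}, $0\le W-W^N\le(1+c)e_N$. Hence $W$ is continuous.

\emph{Part (2).} There are countably many histories, each with finitely many actions. Pass to a subsequence along which all action probabilities converge, and consider the limit rule. The probability of each finite history converges. By~\eqref{eq:tail}, $\E[T]$ is bounded along the sequence. By Fatou's lemma, the limit rule has $\E[T]<\infty$ and $b\le b_\infty$. In particular it is a policy.

Only finitely many histories have at most $N$ waits. Also, by the Cauchy--Schwarz and Markov inequalities,
\[
\E\big[\sA\,\mathbf 1\{T>N\}\big]\le\big(\E[(\sigma+1)^2]\cdot\E[T]/N\big)^{1/2},
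\]
which tends to zero uniformly along the sequence. So the limit policy has $A=A_\infty$. It is committed if all policies in the sequence are. For $c>0$, a maximizing sequence for either supremum has bounded pairs, so both suprema are attained.

\emph{Part (3).} Comparing a $c$-optimal policy with its truncation gives $A-cb\ge A-e_N-cN$, that is, $b\le N+e_N/c$. Choose $N=O(\log(2+1/c))$ with $e_N\le c$. \qed

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Suppose that a policy $x$ with $G>1$ is optimal for both values of $v$. Below, ``visits'', ``waits'' and ``concedes'' mean that $x$ does so with positive probability. Given a history and an action of positive probability, the continuation of $x$ that starts with this action is optimal from the current state for both values. Otherwise we could replace it by a better one.

Consider a continuation from a state $(a,h)$ with $h\ge a$. Let $A^+$ be the expected number of leader's blocks that it settles, and let $h+\Lambda$ be the expected total number that it settles. Its advantage over conceding at once is $A^+-v\Lambda$. We need two observations.

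\begin{enumerate}
\item[(i)] \emph{If $(h+1)p^{h+1-a}>u$, then $x$ does not concede at $(a,h)$.} Indeed, the leader can wait, concede at the first new follower block, and publish if it gets ahead before that. This has $A^+=(h+1)p^{h+1-a}$ and $\Lambda=1$.
\item[(ii)] \emph{For fixed $a$ and large $h$, $x$ does not wait at $(a,h)$.} A continuation that starts by waiting always settles at least $h$ blocks, and at least $h+1$ if the next block is a follower's. So $\Lambda\ge q$, and optimality requires $A^+\ge u\Lambda\ge uq$. But with $\sigma$ defined as in Appendix~\ref{app:regular} for the future blocks, $A^+\le\E[(a+\sigma)\mathbf 1\{\sigma>h-a\}]$, which tends to zero as $h\to\infty$.
\end{enumerate}

\emph{Step 1: $x$ visits $(a,a)$ for all large $a$.} Since $u<4p^2$, observation (i) shows that $x$ does not concede at $(a,a)$ or $(a,a+1)$ for $a\ge2$. So if it visits $(a,a)$ with $a\ge2$, it also visits $(a+1,a+1)$.

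Suppose that it visits no such state. Then it never waits at $(1,2)$, nor at $(a,a-1)$ with $a\ge2$. So it visits only $(1,1)$, $(1,2)$ and states with $a>h$. On these states define
\[
\Phi(1,1):=0,\qquad\Phi(1,2):=-2r,\qquad\Phi(a,h):=a+\frac{(a-h-1)p}{q-p}\quad(a>h).
\]
Give reward $k$ for publishing $k$ blocks and $-rh$ for conceding. Waiting at $(1,0)$ leads to the expected value $p(2+p/(q-p))\le1=\Phi(1,0)$, because $p\le1/3$. Waiting at $(1,1)$ leads to $2p-2qr=0$. Waiting with $a-h\ge2$ preserves $\Phi$ in expectation, and neither publishing nor conceding increases the accumulated reward plus $\Phi$. As in Theorem~\ref{thm:bound}, we get $G\le\Phi(1,0)=1$, a contradiction.

\emph{Step 2: the two values disagree about conceding.} For large $a$, let $d(a)$ be the least $d\ge0$ such that $x$ concedes at $(a,a+d)$. By Step 1, $x$ visits and waits at $(a,a+d)$ for all $0\le d<d(a)$. So $d(a)$ is finite by (ii), and $d(a)\to\infty$ by (i). Hence there are arbitrarily large $a$ with $d:=d(a-1)<d(a)$.

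For such an $a$, the policy waits at $(a,a+d)$, with a continuation that satisfies $A^+\ge u\Lambda>0$. Let $P$ be the probability that this continuation publishes. Its first publication has more than $a$ blocks, so $P\le A^+/a$. Run the same continuation from $(a-1,a-1+d)$, with one block fewer in the first publication. This replaces $A^+$ by $A^+-P$ and leaves $\Lambda$ unchanged. For $v=u'$, its advantage over conceding is
\[
A^+-P-u'\Lambda\ \ge\ A^+\Big(1-\frac1a-\frac{u'}u\Big),
\]
which is positive for large $a$. But $x$ concedes at $(a-1,a-1+d)$, which contradicts its optimality for $u'$. \qed

\end{document}
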